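\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,enumitem,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}

\title{Anderson Acceleration at Nonisolated Solutions:\\ Levenberg-Marquardt and the Choice of Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a local convergence theory for windowed Anderson acceleration (AA) at nonisolated fixed points of a map $g$. We assume that $g'$ is Lipschitz, that a local error bound holds, and that $I-g'$ is self-adjoint and positive semidefinite on the solution set in the inner product of the AA least-squares problem. If $g$ contracts transversally to the solution set, by any factor less than one, then unmodified AA of depth one converges locally. So does AA of every depth, provided old iterates are discarded after a superlinear drop in the residual. With this safeguard and a depth at least the codimension of the solution set, convergence is R-superlinear and no contraction is needed. The results apply to the Levenberg-Marquardt (LM) method, for instance with fixed positive damping, at nonzero-residual minimizers satisfying a gradient error bound, when AA uses the norm of the LM matrix. This choice is forced. In dimension at least five, for any fixed inner product not proportional to that of a prescribed LM matrix, we construct a problem on which LM converges locally, while unmodified depth-one AA has unbounded iterates from points arbitrarily close to a solution.
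\end{abstract}

\section{Introduction}

Nonlinear problems with symmetries or redundant parameters have solutions that are not isolated. A standard method for such problems is the Levenberg-Marquardt method (LM) for minimizing $\phi(x)=\frac12\|f(x)\|^2$. Its local theory replaces nonsingularity with a \emph{local error bound}. If the minimum value of $\phi$ is positive, then LM in general converges at best linearly \cite{BeGoSa19}, and it is natural to combine it with Anderson acceleration (AA) \cite{An65}.

This combination was studied by Dallas \cite{Da25}, who extended the theory of safeguarded Newton-Anderson \cite{DaPo23,DaPoRe24} to perturbed Newton methods. That theory uses depth one asymptotically, and it treats 2-regular roots and iterations that already converge superlinearly. The experiments in \cite[Section 5.3]{Da25} go further. They show that AA can greatly accelerate LM at nonisolated minimizers with nonzero residual, and that the two methods may select different solutions. Explaining the behavior of AA on these problems is left open there.

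The usual local theory of AA does not apply. The results in \cite{ToKe15,EPRX19,GaLeZh23,LeZh26,QuLiDe26} that give convergence rates concern contractions, and \cite{CDLS21} assumes that the residual controls the distance to a single solution. In both cases the solution is isolated. Pollock and Rebholz \cite{PoRe21} allow noncontractive maps, but they assume that differences of residuals control differences of iterates, which fails in directions tangent to a solution set. Globalizations for nonexpansive maps \cite{ZhODBo20,BiLi26} allow nonisolated solutions, but they obtain convergence by testing Anderson steps and falling back on the underlying iteration. The difficulty is that AA extrapolates in every direction, while its least-squares problem does not see motion along the solution set. That motion can grow even as the residual tends to zero.

We show that the inner product of the least-squares problem controls this motion. Suppose that the iteration $g$ has a Lipschitz derivative and satisfies a local error bound, and that $I-g'$ is self-adjoint and positive semidefinite on the solution set in this inner product (Assumption \ref{ass}). Our first two results are the following.
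\begin{enumerate}[itemsep=0.1em]
\item If $g$ contracts transversally to the solution set, then AA converges locally with the usual optimization gain (Theorem \ref{thm:lin}). Depth one needs no safeguard. For greater depths we discard old iterates after a superlinear drop in the residual. The solution set may be curved, and nothing is assumed about the coefficients or the conditioning of the least-squares problems. The limit differs from that of the underlying iteration by at most a constant times the square of the initial residual.
\item With the same safeguard and a depth at least the codimension of the solution set, AA converges locally and R-superlinearly, even if the underlying iteration diverges (Theorem \ref{thm:sup}).
\end{enumerate}
For LM, with the parameter choices of Corollary \ref{cor:lm}, the self-adjointness holds in the norm of the LM matrix $f'(x_k)^Tf'(x_k)+\mu_kI$. This is not the Euclidean norm used in \cite{Da25}. Our third result shows that the change is necessary.
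\begin{enumerate}[resume]
\item Let $n\ge5$, and consider the problems in $\R^n$ whose LM matrix, for a fixed positive parameter, equals a given matrix $B$ on the solution set. Unmodified depth-one AA in a fixed inner product converges locally on all such problems with an error bound and a transversally contracting LM iteration if and only if the inner product is a multiple of that of $B$ (Theorem \ref{thm:neg} and Corollary \ref{cor:iff}).
\end{enumerate}
We are not aware of an earlier published local convergence theorem for windowed AA of general depth at nonisolated solutions. The proofs rest on a monotone quantity: in the self-adjoint case, the slope of the span of the stored steps toward the solution set cannot increase, apart from summable errors.

Section \ref{sec:pnm} gives the assumptions, and Section \ref{sec:aa} the algorithms. Convergence is proved in Section \ref{sec:cvg}, and the counterexamples are constructed in Section \ref{sec:neg}.

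Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_G=(v^TGv)^{1/2}$ for a symmetric positive semidefinite matrix $G$. We write $a\asymp b$ if $a/C\le b\le Ca$. Unless stated otherwise, constants depend only on the problem and on the safeguarding parameter $p$. They do not depend on the depth, the step number, or the initial iterate. The update step at $x_k$ is written $w_k$ (it is $w_{k+1}$ in \cite{Da25}), and $r_k=\|w_k\|$.

\section{Perturbed Newton Methods at Nonisolated Solutions}
\label{sec:pnm}

A perturbed Newton step for an equation $F(x)=0$ solves, possibly inexactly, the system $[F'(x_k)+\Omega_k]w_k=-F(x_k)$. LM is the case $F=\nabla\phi$ and $\Omega_k=\mu_kI-\sum_if_i(x_k)\nabla^2f_i(x_k)$. At a minimizer with nonzero residual, $\Omega_k$ need not tend to zero. We therefore regard the method as a small perturbation of a smooth fixed-point iteration $g$, defined near a fixed point $x^*\in\R^n$. Let
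\[
w(x)=g(x)-x,\qquad A(x)=I-g'(x),\qquad X^*=\{x:w(x)=0\}.
\]
The matrix $G_k$ below will define the norm in the Anderson step.

\begin{assumption}\label{ass}
The following hold in a neighborhood of $x^*$, for some constant $C_0$.
\begin{enumerate}[itemsep=0.1em]
\item The derivative $g'$ is Lipschitz, and $\dist(x,X^*)\le C_0\|w(x)\|$.
\item There is a Lipschitz function $G(x)$, with symmetric positive semidefinite values, such that for each $z\in X^*$ the matrix $H(z)=G(z)A(z)$ is symmetric positive semidefinite and has the same null space as $A(z)$.
\item The computed steps $w_k$ and the symmetric positive semidefinite weights $G_k$ satisfy
\[
\|w_k-w(x_k)\|\le C_0\|w(x_k)\|^2,\qquad \|G_k-G(x_k)\|\le C_0\|w(x_k)\|.
\]
\end{enumerate}
\end{assumption}

Let $d=\rank A(x^*)$. We exclude the trivial case $d=0$. For $z\in X^*$, let $N(z)$ and $R(z)$ be the null space and range of $A(z)$, and write $|v|_z=\|v\|_{H(z)}$. Behling and Iusem \cite{BeIu13} showed that an error bound makes the rank constant on the solution set and makes that set a manifold, so $d$ is the codimension of $X^*$. We need only the statement about the rank, and we include its short proof.

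\begin{lemma}\label{lem:geom}
Let Assumption \ref{ass} hold. For $z\in X^*$ near $x^*$ we have $\rank A(z)=d$ and $\R^n=N(z)\oplus R(z)$. The projection $P(z)$ onto $N(z)$ along $R(z)$ is Lipschitz in $z$, and
\begin{equation}\label{eq:equiv}
|v|_z\asymp\|A(z)v\|\asymp\|A(z)v\|_{G(z)}\asymp\|v-P(z)v\|\qquad(v\in\R^n).
\end{equation}
On $R(z)$, the matrix $G(z)$ defines an inner product in which $g'(z)$ is self-adjoint, with all eigenvalues less than one.
\end{lemma}

\begin{proof}
Fix $z$ and a unit vector $v\perp N(z)$, and let $z_t\in X^*$ be nearest to $z+tv$, where $t>0$. Since $\|z_t-z\|\le2t$ and $w(z_t)=0$, we have $A(z)(z_t-z)=\bigO(t^2)$. Hence $v^T(z_t-z)=o(t)$ and $\dist(z+tv,X^*)\ge t-o(t)$. The error bound gives $\|A(z)v\|\ge1/C_0$. So no singular value of $A(z)$ lies in $(0,1/C_0)$, and the rank is constant near $x^*$. This part uses only item 1.

It follows that $H$ also has constant rank, so $|v|_z$, $\|Av\|$ and $\|Hv\|$ are all comparable to $\dist(v,N)$. So is $\|Av\|_G$, because $\|Hv\|\le\|G\|^{1/2}\|Av\|_G$. By symmetry $H=A^TG$, and therefore $\|Av\|_G^2=v^THAv$. Thus $Av\in N$ implies $Av=0$, which gives the direct sum. The eigenvalue $0$ of $A(z)$ then has constant algebraic multiplicity, and its spectral projection $P(z)$ is Lipschitz by the Riesz formula. This completes \eqref{eq:equiv}. The last statement follows from $u^TGAv=u^THv$.
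\end{proof}

We call the eigenvalues of $g'(z)$ on $R(z)$ the \emph{transversal eigenvalues}, and we let $\rho(z)$ be their largest modulus. The function $\rho$ is continuous. We let $z_k$ denote a point of $X^*$ nearest to $x_k$. For $x_k$ near $x^*$, Assumption \ref{ass} and Lemma \ref{lem:geom} give
\begin{equation}\label{eq:basic}
r_k\asymp\|x_k-z_k\|,\qquad w_k=-A(z_k)(x_k-z_k)+\bigO(r_k^2),\qquad \|w_k\|_{G_k}\asymp r_k.
\end{equation}

\section{Anderson Acceleration and Safeguarding}
\label{sec:aa}

\subsection{Anderson Acceleration}

At step $k$, AA uses a window of iterates $x_{i_k},\dots,x_k$, whose depth is $m_k=k-i_k$. We write $s_j=x_{j+1}-x_j$.

\begin{algorithm}[H]
\caption{Anderson acceleration with weights $G_k$}
\label{alg:aa}
\begin{algorithmic}[1]
\State Choose $x_0\in\R^n$ and set $i_0=0$.
\For{$k=0,1,\dots$}
\State Compute $w_k$, and stop if $w_k=0$. If $k\ge1$, choose $i_k$ with $i_{k-1}\le i_k\le k$.
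\State $E_k\gets(s_{i_k}\ \cdots\ s_{k-1})$, \quad $F_k\gets\big((w_{i_k+1}-w_{i_k})\ \cdots\ (w_k-w_{k-1})\big)$
\State $\gamma_k\gets\operatorname{argmin}_\gamma\|w_k-F_k\gamma\|_{G_k}$
\State $x_{k+1}\gets x_k+w_k-(E_k+F_k)\gamma_k$
\EndFor
\end{algorithmic}
\end{algorithm}

If $m_k=0$, the step is $x_{k+1}=x_k+w_k$. If the algorithm stops, we extend $\{x_k\}$ as a constant sequence. The choice $i_k=\max\{0,k-m\}$ is the unmodified method AA($m$). Following \cite{EPRX19,PoRe21}, the optimized residual and the \emph{optimization gain} are
\[
y_k=w_k-F_k\gamma_k,\qquad \theta_k=\|y_k\|_{G_k}/\|w_k\|_{G_k}\le1.
\]

\subsection{Safeguarding the Window}

For $m\ge2$, AA($m$) can fail to converge locally even at an isolated contracting fixed point; see the example of Lerman and Zhang described in \cite[Section 1]{QuLiDe26}. We use a form of the adaptive-depth rule of Chupin, Dupuy, Legendre and S\'er\'e \cite{CDLS21}. They showed, at isolated solutions, that such a rule prevents linear dependence and can give superlinear convergence. Fix $p\in(1,\sqrt2)$.

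\begin{algorithm}[H]
\caption{Choice of $i_k$ in safeguarded AA, denoted SAA($m,p$)}
\label{alg:sg}
\begin{algorithmic}[1]
\State $i\gets\max\{i_{k-1},k-m\}$
\While{$i<k$ \textbf{and} $r_k<r_i^{\,p}$}
\State $i\gets i+1$
\EndWhile
\State $i_k\gets i$
\end{algorithmic}
\end{algorithm}

Like $\gamma$-safeguarding \cite{DaPoRe24,Da25}, this rule responds to a rapid decrease in the residual. It never scales or rejects a step, and SAA($m,p$) agrees with AA($m$) until a superlinear drop occurs. If plain steps satisfy $r_{k+1}=\bigO(r_k^{p'})$ with $p'>p$, then for $x_0$ near $x^*$ the rule always gives $m_k=0$, so the order of the underlying method is preserved.

We call a choice of windows \emph{admissible} if
\begin{equation}\label{eq:adm}
r_k\ge r_{i_k}^{\,p}\qquad\text{whenever } m_k\ge2.
\end{equation}
The underlying iteration, unmodified AA(1), and SAA($m,p$) for every $m$ are all admissible.

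\section{Convergence Analysis}
\label{sec:cvg}

In this section Assumption \ref{ass} holds and the windows are admissible. Let $S_k$ be the range of $E_k$, and define its \emph{slope}
\[
\sigma_k=\sup_{0\ne v\in S_k}\frac{\|P(z_k)v\|}{|v|_{z_k}}\in[0,\infty],
\]
with $\sigma_k=0$ if $S_k=\{0\}$. The slope compares motion along $X^*$ with motion across it.

The mechanism is simplest when $g$ is affine, $G_k=G$, and the steps are exact. The normal equations then say that $y_k^TGAv=0$ for $v\in S_k$. That is, $y_k$ is $H$-orthogonal to $S_k$. Also $Py_k=0$. Adding a multiple of $y_k$ to $v\in S_k$ therefore leaves $Pv$ unchanged and cannot decrease $|v|$. Since $S_{k+1}\subset S_k+\spn\{y_k\}$, it follows that $\sigma_{k+1}\le\sigma_k$. The next lemma is the nonlinear version of this observation. It plays the role that bounded deterioration plays for quasi-Newton methods \cite{BrDeMo73}.

\subsection{Control of the Slope}

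Let $\nu=2-p^2\in(0,1)$ and $D_k=r_{i_k}$, and set
\[
\varepsilon_k=\begin{cases}D_k,&m_k\le1,\\ D_k^2/r_k,&m_k\ge2,\end{cases}
\qquad
\eta_k=\begin{cases}\varepsilon_k,&m_{k+1}\le1,\\ \varepsilon_kr_k/r_{k+1},&m_{k+1}\ge2.\end{cases}
\]

\begin{lemma}\label{lem:slope}
There are $\delta,C>0$ with the following property. Suppose $r_0,\dots,r_k>0$ and
\begin{equation}\label{eq:small}
\|x_0-x^*\|\le\delta,\qquad \sum_{j=0}^kr_j^{\nu}\le\delta.
\end{equation}
Then $m_k\le d$, the minimizer $\gamma_k$ is unique, $\|s_k\|\asymp r_k$, $r_{k+1}\le Cr_k$, and
\begin{align}
\|P(z_k)y_k\|+\|w_{k+1}-g'(z_k)y_k\|&\le C\varepsilon_kr_k,\label{eq:res}\\
\|P(z_k)s_k\|&\le C(\sigma_k+\varepsilon_k)r_k,\label{eq:tan}\\
\|w_{k+1}\|_{G_{k+1}}&\le\big(\rho(z_k)\theta_k+C\varepsilon_k\big)\|w_k\|_{G_k}.\label{eq:gain}
\end{align}
If $r_{k+1}>0$, then for every admissible choice of $i_{k+1}$,
\begin{equation}\label{eq:slope}
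m_{k+1}\le d\qquad\text{and}\qquad\sigma_{k+1}\le\min\{1,\ \sigma_k+C\eta_k\}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. Besides the conclusions at earlier steps, we assume for a constant $K\ge1$ that
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $\sigma_k\le1$;
\item $r_j/K\le\|s_j\|\le Kr_j$ and $r_{j+1}\le Kr_j$ for $j<k$;
\item $\dist(s_j,S_j)\ge r_{j+1}/K$ for those $j<k$ with $m_{j+1}\ge2$.
\end{enumerate}
These hold trivially for $k=0$. In this proof the constants in $\bigO(\cdot)$ may depend on $K$. The generic constant $C_*$ and the constants in $\asymp$ do not, once $\delta$ is small in terms of $K$. We will recover (b) and (c) with constants of the second kind. Hence $K$ can be fixed first and $\delta<1$ afterwards. By (b) and \eqref{eq:small}, the iterates $x_0,\dots,x_k$ lie within $(1+K)\delta$ of $x^*$. We write $A,G,H,P$ and $|\cdot|$ for the values at $z_k$.

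\emph{Step 1: the window.} If $i_k<j<k$, then $m_{j+1}\ge2$ and $S_j$ contains $s_{i_k},\dots,s_{j-1}$. By (b) and (c), the columns of $E_k$ are therefore independent. By (a) and \eqref{eq:equiv}, $\|v\|\asymp|v|$ on $S_k$. In particular $S_k\cap N(z_k)=\{0\}$, so $m_k\le d$. It follows from (b) that $r_l\le K^dr_j$ for $i_k\le j\le l\le k$. With \eqref{eq:adm}, this gives
\begin{equation}\label{eq:eps}
r_k=\bigO(D_k),\qquad D_k=\bigO(\varepsilon_k),\qquad\varepsilon_k\le D_k^{2-p},\qquad\varepsilon_kr_k=\bigO(D_k^2).
\end{equation}

\emph{Step 2: the secant error.} Define a linear map $L$ on $S_k$ by $Ls_j=w_j-w_{j+1}$. All points of the window are within $\bigO(D_k)$ of $z_k$. Items 1 and 3 of Assumption \ref{ass} thus give $Ls_j=As_j+\bigO(D_kr_j)$. We claim that
\begin{equation}\label{eq:sec}
\|Lv-Av\|=\bigO(\varepsilon_k\|v\|)\qquad(v\in S_k).
\end{equation}
For $m_k\le1$ this follows from (b). For $m_k\ge2$, write $v=\sum_{j=i_k}^{k-1}a_js_j$ and $v^{(l)}=\sum_{j=i_k}^{l-1}a_js_j$. If $i_k<j<k$, then (c) gives $|a_j|\le K\|v^{(j+1)}\|/r_{j+1}$, and hence by (b)
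\[
\frac{\|v^{(j)}\|}{r_j}\le(K+K^2)\frac{\|v^{(j+1)}\|}{r_{j+1}}.
\]
For $j=i_k$, (b) gives $|a_j|\le K^2\|v^{(j+1)}\|/r_{j+1}$. Since $v^{(k)}=v$ and $m_k\le d$, every $a_j$ is $\bigO(\|v\|/r_k)$. Summing the errors $|a_j|\,\bigO(D_kr_j)$ proves \eqref{eq:sec}.

\emph{Step 3: the new step.} The vector $v_k=-E_k\gamma_k$ minimizes $\|w_k-Lv\|_{G_k}$ over $v\in S_k$, and
\[
y_k=w_k-Lv_k,\qquad s_k=v_k+y_k.
\]
Since $G_k=G+\bigO(r_k)$, \eqref{eq:equiv} and \eqref{eq:sec} give $\|Lv\|_{G_k}\asymp\|v\|$ on $S_k$. So the minimizer is unique. Moreover $\|Lv_k\|_{G_k}\le\|w_k\|_{G_k}$, and thus $\|v_k\|+\|y_k\|\le C_*r_k$. The normal equations $y_k^TG_kLv=0$ imply
\begin{equation}\label{eq:orth}
y_k^THv=\bigO(\varepsilon_k\|y_k\|\,\|v\|)\qquad(v\in S_k).
\end{equation}
From $PA=0$, \eqref{eq:basic} and \eqref{eq:sec} we get $Py_k=\bigO(\varepsilon_kr_k)$. Also
\[
w_{k+1}=w_k-As_k+\bigO(r_k^2)=(I-A)y_k+\bigO(\varepsilon_kr_k).
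\]
This proves \eqref{eq:res} and $r_{k+1}\le C_*r_k$. Next, \eqref{eq:orth} and $w_k=y_k+Lv_k$ give
\[
|s_k|^2=|v_k|^2+|y_k|^2+\bigO(\varepsilon_kr_k^2),\qquad r_k\le C_*(|v_k|+|y_k|)+\bigO(\varepsilon_kr_k).
\]
Hence $\|s_k\|\asymp|s_k|\asymp r_k$, which completes (b) for $j=k$. It also follows that $|v_k|\le(1+\bigO(\varepsilon_k))|s_k|$, so
\begin{equation}\label{eq:one}
\|Ps_k\|\le\sigma_k|v_k|+\bigO(\varepsilon_kr_k)\le(\sigma_k+\bigO(\varepsilon_k))|s_k|.
\end{equation}
This gives \eqref{eq:tan}.

On $R(z_k)$, the norms given by $G$, $G_k$ and $G_{k+1}$ agree up to factors $1+\bigO(r_k)$, and $g'(z_k)$ has $G$-norm $\rho(z_k)$. By \eqref{eq:res}, the vectors $y_k$ and $w_{k+1}$ are within $\bigO(\varepsilon_kr_k)$ of $(I-P)y_k$ and $g'(z_k)(I-P)y_k$, which lie in $R(z_k)$. This proves \eqref{eq:gain}.

\emph{Step 4: the new slope.} We show that $\eta_k=\bigO(D_k^\nu)$ and
\begin{equation}\label{eq:new}
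\|Pu\|\le(\sigma_k+\bigO(\eta_k))|u|\qquad(u\in S_{k+1}).
\end{equation}
If $m_{k+1}\le1$, this is contained in \eqref{eq:eps} and \eqref{eq:one}. Suppose $m_{k+1}\ge2$, so that $r_{k+1}\ge D_{k+1}^{\,p}$. If $m_k=1$, then $D_{k+1}=D_k$. If $m_k\ge2$, then $D_{k+1}\ge K^{-d}r_k\ge K^{-d}D_k^{\,p}$. In both cases $D_k^{p^2}=\bigO(r_{k+1})$, and \eqref{eq:eps} gives $\eta_k=\bigO(D_k^\nu)$.

The right side of \eqref{eq:res} is now $\bigO(\eta_kr_{k+1})$. Therefore
\[
r_{k+1}\le C_*\|y_k\|,\qquad\|Py_k\|=\bigO(\eta_k\|y_k\|),\qquad|y_k|\asymp\|y_k\|.
\]
Every $u\in S_{k+1}$ has the form $v+ay_k$ with $v\in S_k$ and $a\in\R$. For any vector of this form, \eqref{eq:orth} gives
\[
|v+ay_k|^2\ge(1-\bigO(\varepsilon_k))\big(|v|^2+|ay_k|^2\big),
\qquad\text{while}\qquad
\|P(v+ay_k)\|\le\sigma_k|v|+\bigO(\eta_k)|ay_k|.
\]
Since $\varepsilon_k=\bigO(\eta_k)$, this proves \eqref{eq:new}. Taking $a=1$ also shows that $\dist(s_k,S_k)=\dist(y_k,S_k)\ge r_{k+1}/C_*$, which is (c) for $j=k$.

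It remains to move the base point. We have $\|z_{k+1}-z_k\|=\bigO(r_k)=\bigO(\eta_k)$, the functions $P$ and $H$ are Lipschitz, and $\|u\|\asymp|u|$ on $S_{k+1}$ by \eqref{eq:new}. Hence $\sigma_{k+1}\le\sigma_k+\bigO(\eta_k)$. Each index equals $i_j$ for at most $d+1$ values of $j\le k$. Summing from $\sigma_0=0$ gives $\sigma_{k+1}=\bigO(\sum_{j\le k}D_j^\nu)=\bigO(\delta)$, which is at most one for small $\delta$. Thus (a)--(c) hold at $k+1$, and the argument of Step 1 gives $m_{k+1}\le d$.
\end{proof}

By \eqref{eq:one}, $\|w_{k+1}-w_k\|\asymp\|x_{k+1}-x_k\|$. So the nondegeneracy condition assumed in \cite{PoRe21} holds along the iterates, although $A(x^*)$ may be singular. No contraction was used in Lemma \ref{lem:slope}. The next lemma reduces convergence of the iterates to decay of the residuals.

\begin{lemma}\label{lem:limit}
Suppose that, after possibly decreasing $\delta$, there are constants $C_1$ and $q\in(0,1)$ such that \eqref{eq:small} implies
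\begin{equation}\label{eq:decay}
r_l\le C_1q^{\,l-j}r_j\qquad(0\le j\le l\le k+1).
\end{equation}
Then for all $x_0$ sufficiently close to $x^*$, \eqref{eq:small} holds at every step, $x_k$ converges to a point $x_\infty\in X^*$, and
\begin{equation}\label{eq:limit}
\|x_k-x_\infty\|\asymp r_k,\qquad x_\infty=z_0+P(z_0)(x_0-z_0)+\bigO(r_0^2).
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{eq:small} holds at step $k$, then $\sum_{j\le k+1}r_j^\nu\le(C_1r_0)^\nu/(1-q^\nu)\le\delta$ for small $r_0$. So it holds at every step. The iterates converge because $\sum_{l\ge k}\|s_l\|=\bigO(r_k)$. The limit lies in $X^*$, and \eqref{eq:basic} gives the reverse bound $r_k=\bigO(\|x_k-x_\infty\|)$.

By \eqref{eq:eps}, both $\varepsilon_jr_j$ and $\eta_jr_{j+1}$ are $\bigO(D_j^2)$. Using \eqref{eq:tan}, \eqref{eq:slope} and \eqref{eq:decay}, and summing over the steps taken,
\[
\sum_k\|P(z_k)s_k\|\le C\sum_j\Big(\varepsilon_jr_j+\eta_j\sum_{k>j}r_k\Big)\le C'\sum_jD_j^2=\bigO(r_0^2).
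\]
Since $P(z_k)=P(z_0)+\bigO(r_0)$, we obtain $P(z_0)(x_\infty-x_0)=\bigO(r_0^2)$. Finally, $0=w(x_\infty)=-A(z_0)(x_\infty-z_0)+\bigO(r_0^2)$, so $(I-P(z_0))(x_\infty-z_0)=\bigO(r_0^2)$. Adding these two estimates gives \eqref{eq:limit}.
\end{proof}

\subsection{Linear Convergence}

\begin{theorem}\label{thm:lin}
Let Assumption \ref{ass} hold, and suppose $\rho(x^*)<1$. For all $x_0$ sufficiently close to $x^*$ and all admissible windows, Algorithm \ref{alg:aa} is well defined and converges to a point $x_\infty\in X^*$ satisfying \eqref{eq:limit}. At every step $m_k\le d$ and
\[
\|w_{k+1}\|_{G_{k+1}}\le\big(\rho(z_k)\theta_k+Cr_{i_k}^{2-p}\big)\|w_k\|_{G_k}.
\]
In particular, $\limsup_k\|x_k-x_\infty\|^{1/k}\le\rho(x_\infty)$. For AA(1), and for SAA($m,p$) with $m\ge1$, this last inequality is strict unless $\rho(x_\infty)$ and $-\rho(x_\infty)$ are both transversal eigenvalues at $x_\infty$.
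\end{theorem}

\begin{proof}
Choose $q\in(\rho(x^*),1)$. For small $\delta$, the factor in \eqref{eq:gain} is at most $q$, so \eqref{eq:decay} follows from \eqref{eq:basic}. Lemmas \ref{lem:slope} and \ref{lem:limit} and \eqref{eq:eps} give every claim except strictness.

For strictness we use the two-step comparison known at isolated solutions \cite{GaLeZh23,QuLiDe26}. Let $M$ be the restriction of $g'(x_\infty)$ to $R(x_\infty)$, and let $\rho=\rho(x_\infty)$. The hypothesis implies $\rho>0$, and we may assume that the algorithm does not stop. Since only one of $\pm\rho$ is an eigenvalue, there is an $\alpha$ near $1$ for which $(1-\alpha)I+\alpha M$ has $G(x_\infty)$-norm $\chi<\rho$. If $m_{k+1}\ge1$, then $w_{k+1}$ and
\[
(1-\alpha)w_k+\alpha w_{k+1}=(1-\alpha)(w_k-y_k)+\big((1-\alpha)I+\alpha g'(x_\infty)\big)y_k+o(r_k)
\]
are both candidates for $y_{k+1}$. All these vectors lie within $o(r_k)$ of $R(x_\infty)$, and $\|w_k-y_k\|_{G_k}^2=(1-\theta_k^2)\|w_k\|_{G_k}^2$. Hence
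\[
\frac{\|w_{k+2}\|_{G_{k+2}}}{\|w_k\|_{G_k}}\le\rho\max_{0\le\theta\le1}\min\Big\{\rho\theta,\ \chi\theta+|1-\alpha|\sqrt{1-\theta^2}\Big\}+o(1),
\]
and the maximum is less than $\rho$. If $m_{k+1}=0$, then $r_{k+1}<r_k^p$, and the left side is $o(1)$.
\end{proof}

The underlying iteration is admissible, so \eqref{eq:limit} applies to it as well. The accelerated and unaccelerated limits therefore differ by $\bigO(r_0^2)$. This order is attained. For $g(s,t)=(s/2,\,t+s^2)$ and $G=I$, the plain iteration from $(s,0)$ converges to $(0,4s^2/3)$. AA(1) has $\gamma_1=-1+\bigO(s^2)$ and $x_2=(0,3s^2/2)+\bigO(|s|^3)$, so its limit is also $(0,3s^2/2)+\bigO(|s|^3)$.

\subsection{Superlinear Convergence}

We now drop the assumption on $\rho(x^*)$. The required depth depends on the codimension of $X^*$ and not on $n$.

\begin{theorem}\label{thm:sup}
Let Assumption \ref{ass} hold. In each of the following cases, for all $x_0$ sufficiently close to $x^*$, the method is well defined and converges to a point $x_\infty\in X^*$ satisfying \eqref{eq:limit}.
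\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item The method is SAA($m,p$) with $m\ge d$. Then $\|x_{k+d+1}-x_\infty\|\le C\|x_k-x_\infty\|^p$, so the R-order is at least $p^{1/(d+1)}$.
\item The method is unmodified AA(1) and $d=1$. Then $\|x_{k+1}-x_\infty\|\le C\|x_k-x_\infty\|\,\|x_{k-1}-x_\infty\|$ for $k\ge1$, so the R-order is at least $(1+\sqrt5)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:small} holds at step $k$.

(i) Let $j+d\le k$ and $r_{j+d+1}>0$. Let $l$ be the first index with $i_l>j$. Since the depth never exceeds $d$, we have $j<l\le j+d+1$. Suppose that $r_l\ge r_j^p$. Then $j$ would be an admissible choice for $i_l$, so \eqref{eq:slope} gives $l-j\le d\le m$. Algorithm \ref{alg:sg} would then return $i_l\le j$, a contradiction. Hence $r_l<r_j^p$. One step increases the residual by at most a constant factor, so $r_{j+d+1}\le Cr_j^p$.

(ii) For $1\le j\le k$ we have $\dim S_j=d$ and $\sigma_j\le1$. So there is a $v\in S_j$ with $A(z_j)v=(I-P(z_j))w_j$ and $\|v\|=\bigO(r_j)$. Using $v$ as a candidate in the least-squares problem, \eqref{eq:basic} and \eqref{eq:sec} give $\theta_j=\bigO(\varepsilon_j)$. Since $\varepsilon_j=r_{j-1}$, \eqref{eq:gain} gives $r_{j+1}\le Cr_jr_{j-1}$.

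In both cases, for small $\delta$, the residual is at least halved over any $d+1$ consecutive steps and grows by at most a constant factor in one step. This gives \eqref{eq:decay}, and Lemma \ref{lem:limit} completes the proof.
\end{proof}

\subsection{Special Case: Levenberg-Marquardt}

Let $f:\R^n\to\R^\ell$ and $\phi=\frac12\|f\|^2$, and let $X^*$ be the set of stationary points of $\phi$. We take the LM step, and we use the LM matrix as the weight:
\begin{equation}\label{eq:lm}
G_k=f'(x_k)^Tf'(x_k)+\mu_kI,\qquad w_k=-G_k^{-1}\nabla\phi(x_k).
\end{equation}
Forming the weighted least-squares problem takes $m_k+1$ products with $f'(x_k)$. It needs no further evaluations or solves with $G_k$.

\begin{corollary}\label{cor:lm}
Let $x^*$ be a local minimizer of $\phi$. Suppose that, near $x^*$, $f''$ is Lipschitz and $\dist(x,X^*)\le C\|\nabla\phi(x)\|$. Let $\mu_k>0$ and $\mu_k=\mu+\bigO(\|\nabla\phi(x_k)\|)$, where either $\mu>0$, or $\mu=0$ and $f'$ has constant rank near $x^*$. Then \eqref{eq:lm} satisfies Assumption \ref{ass}, with $G=f'^Tf'+\mu I$ and $d=\rank\nabla^2\phi(x^*)$. Hence Theorem \ref{thm:sup} applies, whatever the size of $f(x^*)$. Theorem \ref{thm:lin} applies if all eigenvalues of $G(x^*)^\dagger\nabla^2\phi(x^*)$ are less than $2$, where $\dagger$ denotes the pseudoinverse.
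\end{corollary}

\begin{proof}
In both cases $G(x)$ has constant rank and $\nabla\phi(x)$ lies in its range. So $w=-G^\dagger\nabla\phi$ has a Lipschitz derivative, $Gw=-\nabla\phi$, and $\|w\|\asymp\|\nabla\phi\|$. This gives item 1. Item 3 holds because $G_k-G(x_k)=(\mu_k-\mu)I$ and $G(x_k)$ is uniformly invertible on its range.

Differentiating at $z\in X^*$ gives $A=G^\dagger\nabla^2\phi$ and $GA=\nabla^2\phi$. Thus $H=\nabla^2\phi$ is symmetric and has the same null space as $A$. Its rank is constant on $X^*$ by the first part of the proof of Lemma \ref{lem:geom}. It is positive semidefinite at $x^*$, and hence at nearby points of $X^*$. This gives item 2. Finally, the transversal eigenvalues are the numbers $1-\lambda$, where $\lambda$ is a positive eigenvalue of $A$.
\end{proof}

For example, the problems Beh1 and Beh3 of \cite[Section 5.3]{Da25}, with the LM parameters used there, satisfy these hypotheses with $d=1$. On them, unmodified AA(1) with the weights \eqref{eq:lm} converges locally with R-order at least $(1+\sqrt5)/2$.

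The same proof applies to any preconditioned gradient method $g(x)=x-G(x)^{-1}\nabla\phi(x)$ at a local minimizer with the gradient error bound, when $G$ is symmetric positive definite and $G'$ and $\nabla^2\phi$ are Lipschitz. For gradient descent the appropriate norm is the Euclidean one. See \cite{ReBo23} for the relation of this error bound to the Polyak-\L ojasiewicz and Morse-Bott conditions.

\section{Failure in Other Norms}
\label{sec:neg}

Since all norms on $\R^n$ are equivalent, the choice \eqref{eq:lm} may look like a convenience of the proof. We now show that an arbitrarily small departure from it can cause divergence.

\begin{theorem}\label{thm:neg}
Let $n\ge5$. Let $B$ and $G$ be symmetric positive definite $n\times n$ matrices that are not proportional, and let $0<\mu<\lambda_{\min}(B)$. There are a subspace $N\subset\R^n$ and a smooth map $f$, defined on a tube $\{x:\dist(x,N)<\delta\}$, with the following properties.
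\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item The stationary points of $\phi=\frac12\|f\|^2$ form $N$, they are all minimizers, and $\dist(x,N)\le C\|\nabla\phi(x)\|$.
\item On $N$ we have $f'^Tf'+\mu I=B$. LM with parameter $\mu$ has $\rho<1$ on $N$, and it converges from every point sufficiently close to $N$.
\item There are initial points arbitrarily close to $0$ from which AA(1), applied to LM with the weights $G_k=G$, is well defined and has $w_k\to0$, but its iterates are unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct a quadratic map $g$ with an explicit AA(1) orbit, and then realize $g$ as an LM iteration. In Steps 1--3, $\langle\cdot,\cdot\rangle$ and orthogonality refer to $G$ unless stated otherwise.

\emph{Step 1: the map.} Choose a $G$-orthonormal basis that diagonalizes $B$. Let $V$ be spanned by two basis vectors with different diagonal entries $b_1\ne b_2$. Let $\ve$ be a third basis vector, and let $N$ be the span of the others. Choose orthonormal $\vc_1,\vc_2\in N$. The vectors of $V$ with coordinates $(1,s)$ and $(-b_2s,b_1)$ are $B$-orthogonal, and their inner product is $(b_1-b_2)s$. Taking $s\ne0$ small and rescaling, we obtain $B$-orthogonal vectors $\va,\vb\in V$ with
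\[
\langle\va,\va\rangle=1,\qquad\langle\va,\vb\rangle=h,\qquad\langle\vb,\vb\rangle=h/2,\qquad0<h<1/5.
\]
Here $2h$ is the squared cosine of the angle between them. Put
\[
\kappa=1-h,\qquad\lambda=\kappa+\tfrac12,\qquad\vb_\perp=\vb-h\va,\qquad\zeta=\big[(1-\kappa^2)(\kappa^2+\kappa/2-1)\big]^{1/2}>0.
\]
Note that $\vb_\perp\perp\va$. Define $M$ by $M\va=\kappa\va$, $M\vb=-\vb/2$, $M\ve=0$, and $M=I$ on $N$, and let $A=I-M$. The eigenspaces of $M$ are $B$-orthogonal, so $H=BA$ is symmetric positive semidefinite with null space $N$. For a vector $u$ whose component in $V$ is $X\va+Y\vb_\perp$, set
\[
\tau(u)=X^2\vc_1+\zeta\,Y\big(\lambda Y+(1-\lambda)X\big)\vc_2.
\]
This quadratic map satisfies $\tau(\va)=\vc_1$ and $\tau(\va+\vb_\perp)=\tau(\va-\vb_\perp/\lambda)=\vc_1+\zeta\vc_2$. Let
\[
g(x)=Mx+\tau(Ax).
\]
The fixed-point set of $g$ is $N$, and $\rho=\kappa$ there. Since $Ag(x)=MAx$, the steps of the plain iteration decay geometrically, and it converges.

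\emph{Step 2: the orbit.} Write $u_k=-Ax_k$ and $\tau_k=\tau(u_k)$. Then $w_k=u_k+\tau_k$, where $u_k\perp N$ and $\tau_k\in N$. With $\beta_k=-\gamma_k$, AA(1) gives $u_1=Mu_0$ and
\begin{equation}\label{eq:rec}
u_{k+1}=M\bar u_k,\qquad\text{where }\ \bar u_k=u_k+\beta_k(u_k-u_{k-1}).
\end{equation}
Define $\bar\tau_k$ in the same way. When $w_k\ne w_{k-1}$, the coefficient $\beta_k$ is characterized by
\begin{equation}\label{eq:opt}
\langle\bar u_k,u_k-u_{k-1}\rangle+\langle\bar\tau_k,\tau_k-\tau_{k-1}\rangle=0.
\end{equation}
We claim that for each small $t>0$ and a suitable $\alpha$, the following is an AA(1) orbit, where $j\ge1$:
\begin{gather*}
u_0=\frac t\lambda\Big(\frac3{2\kappa}\va+2\vb\Big)+t\alpha\ve,\qquad
u_1=\frac t\lambda\Big(\frac32\va-\vb\Big)=t(\va-\vb_\perp/\lambda),\\
u_{2j}=t\kappa^{j-1}(\kappa\va+\vb)=t\kappa^{j-1}(\va+\vb_\perp),\qquad u_{2j+1}=t\kappa^j\va,\\
\beta_1=\frac{2\kappa}3,\qquad\beta_2=-\frac\lambda{1+\lambda},\qquad\beta_{2j+1}=2\kappa,\qquad\beta_{2j+2}=-1.
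\end{gather*}
We have $Mu_0=u_1$ and $M\bar u_1=(1+\beta_1)Mu_1-\beta_1u_1=t(\kappa\va+\vb)=u_2$. For $j\ge1$,
\[
\bar u_{2j}=t\kappa^{j-1}\va,\qquad\bar u_{2j+1}=t\kappa^j(\va-2\vb),
\]
and applying $M$ verifies \eqref{eq:rec}.

Next we check \eqref{eq:opt} for $k\ge2$. The difference $u_k-u_{k-1}$ is a nonzero multiple of $\vb_\perp$ for even $k$, and of $\vb$ for odd $k$. Since $\va\perp\vb_\perp$ and $\va-2\vb\perp\vb$, the first term vanishes. For the second term, we have $\tau_1=\tau_2$ and
\[
\tau_{2j}=t^2\kappa^{2j-2}(\vc_1+\zeta\vc_2),\qquad\tau_{2j+1}=t^2\kappa^{2j}\vc_1.
\]
So it vanishes for $k=2$. For even $k\ge4$, $\bar\tau_k=\tau_{k-1}$ is a multiple of $\vc_1$ and $\tau_k-\tau_{k-1}$ is a multiple of $\vc_2$. For odd $k\ge3$, the term is a multiple of $\kappa^2(1-\kappa^2)-2\kappa\big((1-\kappa^2)^2+\zeta^2\big)$, which is zero by the choice of $\zeta$.

For $k=1$, \eqref{eq:opt} requires that the quotient $\langle w_1,w_0-w_1\rangle/\|w_0-w_1\|_G^2$ equal $2\kappa/3$. If $\alpha=0$, then $u_0-u_1=\frac{3t}{2\kappa\lambda}(h\va+2\kappa\vb)$, and the quotient is
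\[
\frac{2\kappa}3\cdot\frac{1/2+3\kappa}{1+3\kappa-2\kappa^2}+\bigO(t^2).
\]
This exceeds $2\kappa/3$ for small $t$, because $\kappa>1/2$. Changing $\alpha$ only adds $t^2\alpha^2$ to $\|w_0-w_1\|_G^2$. So the required value is attained at some $\alpha$ that remains bounded as $t\to0$. This proves the claim. We take $x_0\in V\oplus\spn\{\ve\}$ with $-Ax_0=u_0$. Then $x_0=\bigO(t)$, $\dist(x_k,N)=\bigO(t\kappa^{k/2})$, and $w_k\to0$.

\emph{Step 3: growth along $N$.} The AA(1) update gives
\[
g(x_{k+1})-g(x_k)=\beta_k\big(g(x_k)-g(x_{k-1})\big)+w_{k+1},\qquad g(x_1)-g(x_0)=w_1.
\]
Let $\xi_k=\langle g(x_k)-g(x_{k-1}),\vc_2\rangle/(t^2\zeta)$. Then $\xi_1=1$, $\xi_2=2(1+\lambda)/3$, $\xi_3=-2\lambda/3$, and $\xi_{2j+3}=-2\kappa\xi_{2j+1}-\kappa^{2j}$ for $j\ge1$. Therefore
\[
\xi_{2j+1}=(-2\kappa)^{j-1}\Big(\frac\kappa{\kappa+2}-\frac{2\lambda}3\Big)-\frac{\kappa^{2j-1}}{\kappa+2}.
\]
The term in large parentheses is negative, and $2\kappa>1$. Thus $g(x_k)$ is unbounded, and so is $x_k=g(x_k)-w_k$.

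\emph{Step 4: the least-squares problem.} We now use the standard coordinates of $\R^n$. Write the components of $\tau(B^{-1}v)$ as $\sum_{j,l}q_{ijl}v_jv_l$, with $q_{ijl}=q_{ilj}$. The matrix $T(v)$ with entries $\sum_l(q_{ijl}+q_{jil}-q_{lij})v_l$ is symmetric and satisfies $T(v)v=\tau(B^{-1}v)$. On a thin tube about $N$, define
\[
\mathcal B(x)=\big(B^{-1}-T(Hx)\big)^{-1},\qquad\psi(x)=(1+x^THx)^{1/2}.
\]
Then $g(x)=x-\mathcal B(x)^{-1}Hx$. If the tube is thin enough, the matrix $\Gamma=(\mathcal B-\mu I-\nabla\psi\nabla\psi^T)/\psi^2$ is positive definite on it. By Nash's theorem \cite{Na56}, every smooth Riemannian manifold has a smooth isometric embedding in some $\R^\ell$. In turn, $\R^\ell$ is isometrically immersed in the unit sphere of $\R^{2\ell}$ by $y\mapsto\ell^{-1/2}(\cos\sqrt\ell y_i,\sin\sqrt\ell y_i)_{i=1}^\ell$. Hence there is a smooth map $\Phi$ on the tube with $\|\Phi\|=1$ and $\Phi'^T\Phi'=\Gamma$. For $f=\psi\Phi$, the identity $\Phi^T\Phi'=0$ gives
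\[
f'^Tf'+\mu I=\mathcal B,\qquad\phi(x)=\tfrac12+\tfrac12x^THx.
\]
So the LM iteration for $f$ is $g$, and (i) and (ii) hold. For small $t$ the orbit of Step 2 stays in the tube, which proves (iii).
\end{proof}

\begin{corollary}\label{cor:iff}
Let $n\ge5$, let $B$ and $G$ be symmetric positive definite, and let $0<\mu<\lambda_{\min}(B)$. Consider the smooth least-squares problems in $\R^n$ with a local minimizer $x^*$ such that the gradient error bound holds near $x^*$, $f'^Tf'+\mu I=B$ on $X^*$, and LM with parameter $\mu$ has $\rho(x^*)<1$. AA(1) applied to LM, with weight $G$, converges locally for every such problem if and only if $G$ is a multiple of $B$.
\end{corollary}

\begin{proof}
If $G=cB$, then $GA=c\nabla^2\phi$ on $X^*$. Assumption \ref{ass} holds as in Corollary \ref{cor:lm}, and Theorem \ref{thm:lin} applies. The converse is Theorem \ref{thm:neg}.
\end{proof}

Taking $G=I$ shows that unsafeguarded Anderson accelerated LM in the Euclidean norm is not locally convergent under an error bound, even when LM is. Algorithm \ref{alg:sg} with $m=1$ does not repair this, because $r_k\asymp r_{k-1}$ along the orbit and the safeguard is never triggered for small $t$. We make no claim about the $\gamma$-safeguarded method, which would alter this orbit.

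\section{Conclusion}

Under a local error bound, and for iterations with a Lipschitz derivative such that $I-g'$ is self-adjoint and positive semidefinite on the solution set in the least-squares inner product, we have shown that motion along the solution set remains controlled by the residual. With a safeguard on the window, this gives local convergence at every depth for transversal contractions, and R-superlinear convergence without contraction once the depth reaches the codimension. For LM, the least-squares problem should be posed in the norm of the LM matrix. Already at depth one, in dimension at least five, no other fixed inner product gives a general convergence theorem. Our analysis does not cover solution sets without an error bound, or vanishing LM parameters when $f'$ changes rank.

\begin{thebibliography}{99}
\small
\bibitem{An65} D.~G. Anderson, \emph{Iterative procedures for nonlinear integral equations}, J. ACM, 12 (1965), pp.~547--560.
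\bibitem{BeGoSa19} R.~Behling, D.~S. Gon\c{c}alves, and S.~A. Santos, \emph{Local convergence analysis of the Levenberg-Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition}, J. Optim. Theory Appl., 183 (2019), pp.~1099--1122.
\bibitem{BeIu13} R.~Behling and A.~Iusem, \emph{The effect of calmness on the solution set of systems of nonlinear equations}, Math. Program., 137 (2013), pp.~155--165.
\bibitem{BiLi26} W.~Bian and Z.~Li, \emph{A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems}, arXiv:2609.28950, 2026.
\bibitem{BrDeMo73} C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e, \emph{On the local and superlinear convergence of quasi-Newton methods}, J. Inst. Math. Appl., 12 (1973), pp.~223--245.
\bibitem{CDLS21} M.~Chupin, M.-S. Dupuy, G.~Legendre, and \'E.~S\'er\'e, \emph{Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations}, ESAIM Math. Model. Numer. Anal., 55 (2021), pp.~2785--2825.
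\bibitem{Da25} M.~Dallas, \emph{Anderson acceleration for perturbed Newton methods}, arXiv:2508.12513, 2025.
\bibitem{DaPo23} M.~Dallas and S.~Pollock, \emph{Newton-Anderson at singular points}, arXiv:2207.12334, 2022.
\bibitem{DaPoRe24} M.~Dallas, S.~Pollock, and L.~G. Rebholz, \emph{Analysis of an adaptive safeguarded Newton-Anderson algorithm of depth one with applications to fluid problems}, arXiv:2402.09295, 2024.
\bibitem{EPRX19} C.~Evans, S.~Pollock, L.~G. Rebholz, and M.~Xiao, \emph{A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)}, SIAM J. Numer. Anal., 58 (2020), pp.~788--810.
\bibitem{GaLeZh23} C.~Garner, G.~Lerman, and T.~Zhang, \emph{Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations}, arXiv:2311.02490, 2023.
\bibitem{LeZh26} G.~Lerman and T.~Zhang, \emph{When windowed Anderson acceleration converges faster}, arXiv:2610.30073, 2026.
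\bibitem{Na56} J.~Nash, \emph{The imbedding problem for Riemannian manifolds}, Ann. of Math., 63 (1956), pp.~20--63.
\bibitem{PoRe21} S.~Pollock and L.~G. Rebholz, \emph{Anderson acceleration for contractive and noncontractive operators}, IMA J. Numer. Anal., 41 (2021), pp.~2841--2872.
\bibitem{QuLiDe26} T.~Quartz, J.~Liu, and H.~De Sterck, \emph{On the global convergence of Anderson acceleration}, arXiv:2612.02735, 2026.
\bibitem{ReBo23} Q.~Rebjock and N.~Boumal, \emph{Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions}, arXiv:2303.00096, 2023.
\bibitem{ToKe15} A.~Toth and C.~T. Kelley, \emph{Convergence analysis for Anderson acceleration}, SIAM J. Numer. Anal., 53 (2015), pp.~805--819.
\bibitem{ZhODBo20} J.~Zhang, B.~O'Donoghue, and S.~Boyd, \emph{Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations}, SIAM J. Optim., 30 (2020), pp.~3170--3197.
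\end{thebibliography}

\end{document}
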